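# The price of an unknown design in regression by projection

Claude

*Autonomous unpublished manuscript*

**Abstract** Risk bounds for least squares estimators on an $m$-dimensional space require a stability condition. It is stated either with the largest leverage $K$, or with a larger quantity $\kappa K$ built on the inverse Gram matrix, and it contains a logarithm. We determine how far it can be weakened when all estimators are allowed. Take the worst case over bases, with $K\ge 2m$. The sample size needed to make the noiseless risk a small fraction of the squared norm of the regression function has order $K$ if the design density is known. It has order $K\log(e\min(m,\kappa))$ if only $K$ and $\kappa$ are known, even for positive bounded densities. If densities may vanish, the threshold is $K\log\min(m,\kappa)$ with leading constant one. We deduce matching upper and lower rates on regularity spaces, again for the worst basis. The upper bounds need second moments only, and the lower bounds hold without noise.

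**Keywords** Inverse Gram matrix · Leverage · Minimax lower bound · Projection estimator · Stability condition · Unknown design

## 1 Introduction

We observe $n$ independent copies of a pair $(X,Y)$ satisfying

$$Y=b(X)+\varepsilon,\qquad \mathbb E(\varepsilon)=0,\quad \mathrm{Var}(\varepsilon)=\sigma^2. \tag{1}$$

The variable $X$ has a density $f$ on a set $A\subset\mathbb R$ and is independent of $\varepsilon$. The function $b$ is to be estimated in the norm $\|\cdot\|_f$ of $\mathbb L^2(A,f(x)dx)$. Let $S_m$ be spanned by an orthonormal system $\varphi_0,\dots,\varphi_{m-1}$ of $\mathbb L^2(A,dx)$. Let $\Psi_m$ be the Gram matrix of this system for $\|\cdot\|_f$, and let $L(m)=\sup_A\sum_{j<m}\varphi_j^2$.

Comte and Genon-Catalot (2020) bound the risk of a truncated least squares estimator on $S_m$, with no boundedness assumption on $b$ or $A$, when

$$L(m)\,(\|\Psi_m^{-1}\|_{\rm op}\vee1)\le c\,n/\log n. \tag{2}$$

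They read $\|\Psi_m^{-1}\|_{\rm op}$ as a degree of ill-posedness, and compare regression to an inverse problem whose operator is unknown. Their lower bound, however, is the classical one and does not involve $\Psi_m$. It leaves open whether the inverse Gram matrix, or the fact that it is unknown, limits every estimator.

Several sufficient conditions are available. Write $\Lambda=L(m)\|\Psi_m^{-1}\|_{\rm op}$, and let $K\le\Lambda$ be the largest leverage, defined in (3) below. Least squares is stable with order $K\log m$ observations (Cohen *et al.*, 2013). Order $\Lambda$ observations suffice for randomized Kaczmarz iterations or ridge regression to reduce the error by a constant factor (Strohmer and Vershynin, 2009; Mourtada and Rosasco, 2022). Accelerated stochastic gradient works on the time scale $\sqrt{K\Lambda}$ (Jain *et al.*, 2018). When $f$ is known, an orthonormalization makes $\Lambda$ equal to $K$.

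In the other direction, the coupon collector problem shows that the empirical Gram matrix may stay singular until $n\approx K\log m$. This is decisive when the size of $b$ is unrestricted, because least squares is then minimax (Mourtada, 2022; see also Weinberger, 2026). It does not exclude risk bounds whose remainder is proportional to $\|b\|_f^2$, and it does not distinguish a known design from an unknown one.

Our results are the following, with $\kappa=\Lambda/K$.

- A ridge estimator with a pointwise cutoff satisfies a bias-variance inequality with remainder $15\{(m\wedge\kappa)e^{-n/K}\}^{1/2}\|b\|_f^2$. It uses bounds on $K$ and $\Lambda$, and nothing else about $f$.
- For suitable bases and $K\ge2m$, no estimator can improve on the resulting threshold $K\log(m\wedge\kappa)$, including its constant. The order remains optimal for positive bounded densities. With a known design, order $K$ is enough.
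- The same threshold determines, for the worst basis, the minimax rate on the regularity spaces of Comte and Genon-Catalot (2020).

Thus, for rates of convergence, the logarithm in (2) can be deleted, or the left side can be replaced by $K$. Both changes can be made when $f$ is known, but in general not otherwise.

The closest earlier separation that we know of concerns classification. Darnstädt *et al.* (2013) and Golovnev *et al.* (2019) show that knowing the covariate law can save a logarithmic factor when learning a coordinate of a Boolean vector. We adapt their hidden coordinate to obtain the constant one. That example relies on a region where $f$ vanishes. For positive densities, the leverage must also be controlled at every point favoured by a competing design, and a different construction is needed.

Section 2 introduces the estimator and three inequalities. Section 3 treats a fixed space and Section 4 treats rates. Section 5 contains some remarks, and the proofs are in Section 6.

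## 2 Notation and preliminary results

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the norm of $\mathbb L^2(A,dx)$, and $\preceq$ for the order on symmetric matrices. Set $\boldsymbol\varphi=(\varphi_0,\dots,\varphi_{m-1})'$ and $\mathbf x_i=\boldsymbol\varphi(X_i)$, so that $\Psi_m=\mathbb E(\mathbf x_1\mathbf x_1')$. Throughout, $\Psi_m$ is invertible, $L(m)<\infty$ and $\|b\|_f<\infty$. The projection of $b$ on $S_m$ for $\|\cdot\|_f$ is denoted by $b_m^f$.

### 2.1 Two measures of ill-posedness

Define

$$K_f(m)=\operatorname{ess\,sup}\ \mathbf x_1'\Psi_m^{-1}\mathbf x_1,\qquad \Lambda_f(m)=L(m)\|\Psi_m^{-1}\|_{\rm op}. \tag{3}$$

Then $m\le K_f(m)\le\Lambda_f(m)$. With suprema over $t\in S_m\setminus\{0\}$, we have

$$L(m)=\sup\frac{\|t\|_\infty^2}{\|t\|^2},\qquad K_f(m)=\sup\frac{\operatorname{ess\,sup}t^2(X)}{\|t\|_f^2},\qquad \|\Psi_m^{-1}\|_{\rm op}=\sup\frac{\|t\|^2}{\|t\|_f^2}. \tag{4}$$

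For $K\ge m$ and $\kappa\ge1$, let

$$\mathcal F_m(K,\kappa)=\{f:\ K_f(m)\le K,\ \Lambda_f(m)\le\kappa K\}.$$

### 2.2 Definition of the estimator

For $\lambda>0$, put

$$G=\lambda\,\mathrm{Id}+\sum_{i=1}^n\mathbf x_i\mathbf x_i',\qquad \hat b_m(x)=\boldsymbol\varphi(x)'G^{-1}\sum_{i=1}^nY_i\mathbf x_i,\qquad q(x)=\boldsymbol\varphi(x)'G^{-1}\boldsymbol\varphi(x).$$

We keep the ridge estimator only at the points where it is stable:

$$\tilde b_m(x)=\hat b_m(x)\mathbf 1_{q(x)\le2}. \tag{5}$$

The idea of damping a prediction according to its leverage, with a leave-one-out analysis, is due to Forster and Warmuth (2002); see also Mourtada *et al.* (2021).

### 2.3 Three inequalities

The first lemma is a variant of that analysis.

**Lemma 1** *For all $\mathbf a\in\mathbb R^m$,*

$$\mathbb E\big\|(\hat b_m-b)\mathbf 1_{q\le2}\big\|_f^2\le9\Big(\|b-\mathbf a'\boldsymbol\varphi\|_f^2+\frac{\lambda|\mathbf a|^2+\sigma^2m}{n}\Big).$$

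To bound $q$, we use a Kaczmarz iteration as in Strohmer and Vershynin (2009). The iteration occurs only in the proof, so its metric $M$ may depend on the unknown $f$.

**Lemma 2** *Let $M\succeq\Psi_m^{-1}$ satisfy $\mathbf x_1'M\mathbf x_1\le B$ a.s. There are random linear maps $\mathbf v\mapsto\mathbf w\in\mathbb R^n$ and $\mathbf v\mapsto\mathbf r\in\mathbb R^m$ such that a.s., for all $\mathbf v\in\mathbb R^m$,*

$$\mathbf v=\sum_{i=1}^n w_i\mathbf x_i+\mathbf r,\qquad |\mathbf w|^2\le\frac{\mathbf v'M\mathbf v}{B}.$$

*For each fixed $\mathbf v$, $\mathbb E(\mathbf r'M\mathbf r)\le e^{-n/B}\,\mathbf v'M\mathbf v$. Moreover, every decomposition $\mathbf v=\sum w_i\mathbf x_i+\mathbf r$ satisfies*

$$\mathbf v'G^{-1}\mathbf v\le|\mathbf w|^2+|\mathbf r|^2/\lambda. \tag{6}$$

**Lemma 3** *Let $K\ge K_f(m)$ and $u=n/K$. For $f$-almost all $x$,*

$$\mathbb P(q(x)>2)\le e^{-u}\min\{12m,\ 3(1+u)L(m)/\lambda\}.$$

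## 3 The stability threshold on a fixed space

### 3.1 Risk bound

**Theorem 1** *Let $\rho=\{(m\wedge\kappa)e^{-n/K}\}^{1/2}$ and $\lambda=\rho\, nL(m)/(\kappa K)$. For every $n\ge1$ and $f\in\mathcal F_m(K,\kappa)$,*

$$\mathbb E\|\tilde b_m-b\|_f^2\le9\inf_{t\in S_m}\|b-t\|_f^2+9\sigma^2\frac mn+15\rho\,\|b\|_f^2. \tag{7}$$

**Remark 1** None of our upper bounds uses orthonormality in $\mathbb L^2(A,dx)$, and $L(m)$ serves only as an a.s. bound on $|\mathbf x_1|^2$. If $f$ is known, we can orthonormalize the system for $\|\cdot\|_f$, replace $L(m)$ by $K_f(m)$ and take $\kappa=1$. The remainder in (7) is then $15e^{-n/(2K)}\|b\|_f^2$.

### 3.2 Lower bounds and optimality

To isolate the remainder, take $\sigma=0$, $A=[0,1]$ and $b\in S_m$. Define

$$\mathcal R_n=\sup_{\boldsymbol\varphi}\ \inf_T\ \sup_{f\in\mathcal F_m(K,\kappa)}\ \sup_{b\in S_m,\ \|b\|_f\le1}\mathbb E\|T-b\|_f^2 .$$

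Here $\boldsymbol\varphi$ ranges over orthonormal systems of size $m$. The infimum is over all estimators, possibly randomized and not necessarily in $S_m$. Let $\mathcal R_n^+$ be the same quantity restricted to densities with $0<f\le64$. Let $\mathcal R_n^{\rm known}$ be obtained from $\mathcal R_n$ by exchanging $\inf_T$ and $\sup_f$.

Noise can be simulated and $b$ can be multiplied by any constant. Hence a lower bound on $\mathcal R_n$ is a lower bound on the coefficient of $\|b\|_f^2$ in any inequality of type (7), whatever the noise law and the other constants.

**Theorem 2** *Let $m\ge2$, $K\ge2m$, $\kappa\ge1$ and $d=m\wedge\kappa$.*

(i) *Both $\mathcal R_n^{\rm known}$ and $\mathcal R_n^+$ are at least $(1-1/K)^n$. For a numerical constant $C$,*

$$\mathcal R_n\ge\mathcal R_n^+\ge1-C\,d^{-1/6}e^{64n/K}. \tag{8}$$

(ii) *For each $\delta\in(0,1)$ there are $c_\delta>0$ and $d_\delta$ such that $\mathcal R_n\ge c_\delta$ whenever $d\ge d_\delta$ and $n\le(1-\delta)K\log d$.*

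By Theorem 1, $\mathcal R_n\le15d^{-\delta/2}$ for $n\ge(1+\delta)K\log d$. So the threshold $K\log d$ is sharp as $d\to\infty$.

If $n$ is a small fixed multiple of $K\log d$, then (8) says that no estimator is asymptotically better than zero. At the same sample size, knowledge of $f$ makes the risk polynomially small in $d$.

**Corollary 1** *Under the assumptions of Theorem 2, let $0<\epsilon\le1/2$. Up to numerical factors, the least $n$ for which the risk is at most $\epsilon$ is*

$$K\log\frac{m\wedge\kappa}{\epsilon}\quad\text{for }\mathcal R_n\text{ and }\mathcal R_n^+,\qquad\qquad K\log\frac1\epsilon\quad\text{for }\mathcal R_n^{\rm known}.$$

There are thus two distinct logarithms. The term $\log(1/\epsilon)$ pays for accuracy, and equals $\log n$ if a remainder $\|b\|_f^2/n$ is required. The term $\log(m\wedge\kappa)$ pays for not knowing the design. We show next that only the second affects rates.

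## 4 Rates on regularity spaces

Let $(\varphi_j)_{j\ge0}$ be an infinite orthonormal system. We use the spaces of Comte and Genon-Catalot (2020), with an added bound on the norm:

$$W_f^s(R)=\{b:\ \|b\|_f^2\le R,\ \ \|b-b_\ell^f\|_f^2\le R\ell^{-s}\ \text{ for all }\ell\ge1\}.$$

Consider two sequences satisfying the following assumption.

**(A)** $K_m/m$ and $\kappa_m$ are nondecreasing, $K_1\ge2$ and $\kappa_1\ge1$.

Set $\mathcal F=\bigcap_m\mathcal F_m(K_m,\kappa_m)$, $N_m=K_m\log(e(m\wedge\kappa_m))$, and

$$M_n=\max\{m:N_m\le n\},\qquad M_n^{\rm known}=\max\{m:K_m\le n\}.$$

**Theorem 3** *Assume* **(A)**, *let $s,R>0$, and let $n$ be large enough. The constants $C,c>0$ below depend only on $s,R,\sigma$.*

- *Upper bound. For every system there is an estimator $T$, depending on $s$ and the two sequences but not on $f$, such that*
$$\sup_{f\in\mathcal F}\ \sup_{b\in W_f^s(R)}\mathbb E\|T-b\|_f^2\le C\big(n^{-s/(s+1)}+M_n^{-s}\big).$$
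*If $T$ may depend on $f$, then $M_n$ can be replaced by $M_n^{\rm known}$.*

- *Lower bound. There is an orthonormal system on $[0,1]$, depending only on the two sequences, such that for Gaussian noise with $\sigma>0$,*
$$\inf_T\ \sup_{f\in\mathcal F,\ 0<f\le64}\ \sup_{b\in W_f^s(R)}\mathbb E\|T-b\|_f^2\ge c\big(n^{-s/(s+1)}+M_n^{-s}\big).$$
*The bound $cM_n^{-s}$ holds for every noise law, including $\sigma=0$.*

For example, let $K_m=2m^{s+1}$. With a known design, the classical rate $n^{-s/(s+1)}$ is attained whatever $(\kappa_m)$ is. With an unknown design, the minimax rate for the worst system is as follows.

| $\kappa_m$ | Rate |
|---|---|
| bounded | $n^{-s/(s+1)}$ |
| $\log(em)$ | $(\log\log n/n)^{s/(s+1)}$ |
| $m^\gamma$, $\gamma>0$ | $(\log n/n)^{s/(s+1)}$ |

The bounds on the leverage and on the bias are the same in all three cases. Only the bound on $L(m)\|\Psi_m^{-1}\|_{\rm op}$ changes.

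If one only knows that $L(m)\lesssim m$ and $\|\Psi_m^{-1}\|_{\rm op}\lesssim m^k$, take $K_m\asymp m^{k+1}$ and $\kappa_m=1$. This gives the rate $n^{-s/((s\vee k)+1)}$ of Proposition 6 in Comte and Genon-Catalot (2020) for all $s>0$, without assuming (2) at the dimension $n^{1/(s+1)}$.

## 5 Concluding remarks

The comparison with an inverse problem with unknown operator can now be made precise. Once the leverage is given, the inverse Gram matrix has no effect on the worst case sample size if the design is known. If the design is unknown, it multiplies that sample size by $\log(e(m\wedge\kappa))$.

The results of Section 3 also apply to ordinary linear regression in $\mathbb R^m$, over all covariate laws with $|\mathbf x_1|\le1$, leverage at most $K$ and $\|\Psi_m^{-1}\|_{\rm op}\le\kappa K$. The upper bound follows from Remark 1, and the lower bound by taking $\boldsymbol\varphi(X)/\sqrt{L(m)}$ as covariate. No choice of basis is involved in this formulation.

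Three questions are not settled here. Our lower bounds use specially built systems, and we do not claim them for the Laguerre or Hermite bases. The leading constant of the threshold for positive densities is not identified. Finally, our estimators do not adapt to $K$, $\kappa$ or $s$.

## 6 Proofs

### 6.1 Proof of Lemma 1

Add an independent point $X_{n+1}$. Let $\Phi$ have rows $\mathbf x_1',\dots,\mathbf x_{n+1}'$, and set $H=\Phi(\lambda\,\mathrm{Id}+\Phi'\Phi)^{-1}\Phi'$ and $\mathbf b=(b(X_i))_{i\le n+1}$. With $q=q(X_{n+1})$, the Sherman–Morrison formula gives

$$1-H_{n+1,n+1}=\frac1{1+q},\qquad \hat b_m(X_{n+1})=(1+q)\sum_{i\le n}H_{n+1,i}Y_i.$$

Consequently,

$$(b-\hat b_m)(X_{n+1})=(1+q)\Big\{[(\mathrm{Id}-H)\mathbf b]_{n+1}-\sum_{i\le n}H_{n+1,i}\varepsilon_i\Big\}.$$

Bound $(1+q)^2\mathbf 1_{q\le2}$ by 9, integrate the noise and use exchangeability. The left side of the lemma is then at most

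$$\frac9{n+1}\,\mathbb E\big[|(\mathrm{Id}-H)\mathbf b|^2+\sigma^2\mathrm{Tr}(H^2)\big].$$

Since $0\preceq H\preceq\mathrm{Id}$ and $H$ has rank at most $m$, we have $\mathrm{Tr}(H^2)\le m$ and

$$|(\mathrm{Id}-H)\mathbf b|^2\le\mathbf b'(\mathrm{Id}-H)\mathbf b=\min_{\mathbf a}\{|\mathbf b-\Phi\mathbf a|^2+\lambda|\mathbf a|^2\}.$$

Fixing $\mathbf a$ and taking expectations ends the proof. □

### 6.2 Proof of Lemma 2

Define $\mathbf r_0=\mathbf v$, $w_i=\mathbf x_i'M\mathbf r_{i-1}/B$, $\mathbf r_i=\mathbf r_{i-1}-w_i\mathbf x_i$ and $\mathbf r=\mathbf r_n$. Then

$$\mathbf r_i'M\mathbf r_i=\mathbf r_{i-1}'M\mathbf r_{i-1}-2Bw_i^2+w_i^2\,\mathbf x_i'M\mathbf x_i\le\mathbf r_{i-1}'M\mathbf r_{i-1}-Bw_i^2.$$

Summing over $i$ bounds $|\mathbf w|^2$. As $\Psi_m\succeq M^{-1}$,

$$\mathbb E(Bw_i^2\mid\mathbf r_{i-1})=B^{-1}\mathbf r_{i-1}'M\Psi_mM\mathbf r_{i-1}\ge B^{-1}\mathbf r_{i-1}'M\mathbf r_{i-1}.$$

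Hence $\mathbb E(\mathbf r'M\mathbf r)\le(1-1/B)^n\mathbf v'M\mathbf v$.

For any decomposition of $\mathbf v$ and any $\mathbf a$, the Cauchy–Schwarz inequality gives $(\mathbf a'\mathbf v)^2\le(|\mathbf w|^2+|\mathbf r|^2/\lambda)\,\mathbf a'G\mathbf a$. The choice $\mathbf a=G^{-1}\mathbf v$ yields (6). □

### 6.3 Proof of Lemma 3

First apply Lemma 2 with

$$M=\Psi_m^{-1}+\frac K{uL(m)}\mathrm{Id},\qquad B=K(1+1/u),\qquad\mathbf v=\boldsymbol\varphi(x).$$

For $f$-almost all $x$ we have $\mathbf v'M\mathbf v\le B$, so $|\mathbf w|\le1$. Since $n/B\ge u-1$,

$$\mathbb E|\mathbf r|^2\le\frac{uL(m)}K\,Be^{1-u}\le3(1+u)L(m)e^{-u}.$$

By (6), $q(x)>2$ implies $|\mathbf r|^2>\lambda$. Markov's inequality gives the second bound.

Next take $M=\Psi_m^{-1}$ and $B=K$, and write $\mathbf r=U\mathbf v$. Equip $\mathbb R^m$ with the norm $(\mathbf v'M\mathbf v)^{1/2}$. Summing over an orthonormal basis shows that the squared Hilbert–Schmidt norm of $U$ has mean at most $me^{-u}$. So the operator norm of $U$ is at most $1-2^{-1/2}$, except on an event of probability at most $12me^{-u}$.

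Outside that event, $\mathbf v=(\mathrm{Id}-U)^{-1}\boldsymbol\varphi(x)$ satisfies $\mathbf v'M\mathbf v\le2K$. Thus $\boldsymbol\varphi(x)=\mathbf v-U\mathbf v=\sum w_i\mathbf x_i$ with $|\mathbf w|^2\le2$, and (6) gives $q(x)\le2$. □

### 6.4 Proof of Theorem 1

Apply Lemma 1 to the coefficient vector $\mathbf a$ of $b_m^f$. We have $|\mathbf a|^2\le\kappa K\|b\|_f^2/L(m)$, so $9\lambda|\mathbf a|^2/n\le9\rho\|b\|_f^2$.

The rest of the risk is $\int b^2(x)\,\mathbb P(q(x)>2)f(x)dx$. It suffices to show that $\mathbb P(q(x)>2)\le6\rho$. We may assume $\rho<1/6$, which implies $u=n/K>1$. If $m\le\kappa$, Lemma 3 gives the bound $12\rho^2\le2\rho$. If $\kappa<m$, it gives $3(1+u)\kappa e^{-u}/(\rho u)\le6\rho$. □

### 6.5 A finite construction

The next two lemmas are the core of the lower bound for positive densities. We encode a linear constraint in the row sums of an array of signs. The population norm enforces the constraint, which keeps all leverages bounded. A sample that misses enough entries of each row cannot tell whether the constraint is present. Giving the row sums random signs cancels the first order term of the likelihood ratio, a device familiar from signal detection (Ingster and Suslina, 2003).

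In this subsection, $C$ denotes numerical constants. We use the squared Hellinger distance $\mathsf h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. It is subadditive over products, and $\mathsf h$ dominates the total variation distance.

**Lemma 4** *Let $D\ge2$ be even. Draw a vector of $\{-1,1\}^D$ uniformly among those with sum $0$, or uniformly among those with sum $\pm2$. Erase $\ell$ prescribed entries, and let $P_0,P_1$ be the two laws of the remaining entries. Then*

$$\mathsf h^2(P_0,P_1)\le\frac C{(\ell+1)(\ell+2)}.$$

**Proof** We may assume $\ell\ge1$. Let $-S$ be the sum of the remaining entries, and $a=(\ell+S)/2$. Counting completions gives, for $|S|\le\ell$,

$$\frac{P_1}{P_0}=\frac{\binom D{D/2}}{\binom D{D/2+1}}\cdot\frac{\binom\ell{a+1}+\binom\ell{a-1}}{2\binom\ell a}=\Big(1+\frac2D\Big)\frac{\ell^2+2\ell+S^2}{(\ell+2)^2-S^2}.$$

Since $\ell\le D$, it follows that $|P_1/P_0-1|\le C(\ell+S^2)/\ell^2$ when $|S|\le\ell/2$.

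Given the total sum, the erased entries form a sample without replacement. Their sum has mean at most 2 in absolute value, and differs from $S$ by at most 2. Convex moments of such a sum are bounded by those for sampling with replacement (Hoeffding, 1963, Theorem 4). So $\mathbb E S^4\le C\ell^2$ under both laws, and

$$\mathsf h^2(P_0,P_1)\le C\ell^{-4}\,\mathbb E_0(\ell+S^2)^2+(P_0+P_1)(|S|>\ell/2)\le C\ell^{-2}.\qquad\square$$

For weights $\pi$ on a finite set, write $\|t\|_\pi^2=\sum_x\pi(x)t^2(x)$.

**Lemma 5** *Let $Q\ge40$ be an integer and $0<p\le1/Q$. There are a set $\mathcal C$ of at most $Q$ points, a linear space $V$ of functions on $\mathcal C$, and a random pair $(\pi,b)$ taking finitely many values, with the following properties.*

(a) *We have $0<\pi\le p$ and $b\in V$. The numbers $\pi(\mathcal C)$ and $\|b\|_\pi>0$ are not random.*

(b) *For every value of $\pi$ and all $t\in V$, $\max_{\mathcal C}t^2\le64\|t\|_\pi^2/p$.*

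(c) *Complete $\pi$ to a design law by a fixed measure outside $\mathcal C$, and extend $b$ by zero. Every estimator based on $n$ noiseless observations satisfies, on average over $(\pi,b)$,*

$$\mathbb E\|T-b\|_\pi^2\ge(1-Ce^{np}Q^{-1/6})\|b\|_\pi^2.$$

**Proof** Let $D$ be the largest even integer with $5D^3\le Q$. The indices $j,i,k$ range over $\{1,\dots,D\}$, and $\eta,\zeta$ over $\{-1,1\}$.

• *The space.* The set $\mathcal C$ consists of $D$ *terminal* points $j$ and the $4D^3$ points $(j,\eta,i,k,\zeta)$. The space $V$ consists of the functions

$$t(j)=z_j,\qquad t(j,\eta,i,k,\zeta)=v_{j\eta ik}+\zeta(z_j-\eta z_0).$$

The real parameters $z_0,\dots,z_D$ are free, and $\sum_kv_{j\eta ik}=0$ for each *row* $(j,\eta,i)$.

• *The prior.* Draw independent uniform signs $\omega_1,\dots,\omega_D$. Given these, draw a vector of signs $(\zeta_{j\eta ik})_k$ independently for each row. It is uniform among vectors with sum $\pm2$ if $\eta=\omega_j$, and among vectors with sum 0 otherwise.

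Call $(j,\eta,i,k,\zeta)$ *active* if $\zeta=\zeta_{j\eta ik}$, and *inactive* otherwise. Give weight $p$ to each active point, $p/D^4$ to each inactive point, and $p/D$ to each terminal. Define $b$ by

$$z_0=1,\qquad z_j=\omega_j,\qquad v_{j\eta ik}=-\zeta_{j\eta ik}(\omega_j-\eta).$$

The row sums of $v$ vanish, because either $\omega_j=\eta$ or the signs sum to zero. So $b\in V$.

The function $b$ equals $\omega_j$ at terminal $j$ and vanishes at all active points. It has modulus 4 at $D^3$ inactive points and vanishes at the others. Thus $\|b\|_\pi^2=p(1+16/D)$, and (a) holds.

• *Proof of (b).* Let $t\in V$ with $\|t\|_\pi^2=p$. The squares of its active values sum to at most 1. The active values in row $(j,\omega_j,i)$ sum to $\pm2(z_j-\omega_jz_0)$, so their squares sum to at least $4(z_j-\omega_jz_0)^2/D$. Summing over the $D$ values of $i$ gives

$$|z_j-\omega_jz_0|\le1/2\qquad\text{for all }j.$$

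Also $D^{-1}\sum_{j\ge1}z_j^2\le1$, so $|z_j|\le1$ for some $j\ge1$. Hence $|z_0|\le3/2$, and $|z_j|\le2$ for all $j$. An inactive value differs from the corresponding active one by $2|z_j-\eta z_0|\le7$. Therefore $|t|\le8$ on $\mathcal C$.

• *Proof of (c).* Suppose first that the sample size is Poisson with mean $n$, and put $\tau=np$. Given $\pi$, the numbers of visits to distinct points are independent. The pairs formed by $\omega_j$ and the data with first index $j$ are thus independent over $j$.

Let $\Delta$ be the total variation distance between the laws of these data given $\omega_j=1$ and given $\omega_j=-1$. Then

$$\mathbb E(T(j)-\omega_j)^2\ge1-\mathbb E\big[\mathbb E(\omega_j\mid\text{data})^2\big]\ge1-\mathbb E\big|\mathbb E(\omega_j\mid\text{data})\big|=1-\Delta.$$

Consider the event that terminal $j$, or an inactive point with first index $j$, is visited. Its probability is at most $\tau/D+2\tau/D^2\le2\tau/D$. It is independent of the signs and of the visits to active points.

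Outside this event, all responses with first index $j$ are zero. In each of the $2D$ rows, we observe i.i.d. Poisson$(\tau)$ counts, independent of the signs, and the signs at the positions with a nonzero count. The number $\ell$ of erased signs in a row is binomial with parameters $D$ and $e^{-\tau}$. Hence

$$\mathbb E\frac1{(\ell+1)(\ell+2)}\le\frac{e^{2\tau}}{D^2}.$$

The rows are independent given $\omega_j$, so Lemma 4 yields

$$\Delta\le\frac{2\tau}D+\Big(2D\cdot\frac{Ce^{2\tau}}{D^2}\Big)^{1/2}\le\frac{Ce^\tau}{\sqrt D}.$$

Keeping only the loss at the terminals, the Bayes risk divided by $\|b\|_\pi^2$ is at least $(1-\Delta)/(1+16/D)\ge1-Ce^\tau Q^{-1/6}$.

Now let $T$ use exactly $n$ observations and have relative Bayes risk $r$. From a Poisson sample of size $N$, compute $T$ on the first $n$ observations if $N\ge n$, and return zero otherwise. The relative risk $r'$ of this rule satisfies $1-r'=\mathbb P(N\ge n)(1-r)$. Since $\mathbb P(N\ge n)\ge1/2$, (c) follows. □

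### 6.6 Proof of Theorem 2

We replace points by intervals, called cells, on which the densities are constant. When $b$ is constant on cells, the position of an observation within its cell carries no information, and averaging an estimator over cells reduces its loss. So Lemma 5(c) remains valid.

We also use the following consequence of (4). If $S_m$ is a sum of spaces with disjoint supports, then each of $L(m)$, $K_f(m)$ and $\|\Psi_m^{-1}\|_{\rm op}$ is the maximum of its values on the summands.

In each example below, a space $V$ of dimension at most $m/2$ lives on at most $m$ cells, whose total mass is fixed and at most $1/2$. We complete it with the indicators of $m-\dim V$ further cells, which share the remaining mass equally. All cells have the same length $h\ge1/(2m)$ and partition $[0,1]$.

An added cell has mass between $1/(2m)\ge1/K$ and $2/m$, so $0<f\le4$ on it. The three quantities in (4) are at most $1/h$, $K$ and $hK$ for the added space. To prove $f\in\mathcal F_m(K,\kappa)$, it is thus enough to check that, for $t\in V$,

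$$\|t\|_\infty^2\le\|t\|^2/h,\qquad \operatorname{ess\,sup}t^2(X)\le K\|t\|_f^2,\qquad\|t\|^2\le h\kappa K\|t\|_f^2. \tag{9}$$

**Proof of (i).** First let $V$ be the constants on one cell of mass $1/K$, and let $b=\pm\sqrt K$ on this cell with a uniform sign. The density is fixed, positive and at most 4, and (9) holds. The cell is missed with probability $(1-1/K)^n$, and the conditional Bayes risk is then 1.

For (8), take $Q=\lfloor d/64\rfloor$ and $p=64/K$. If $Q<40$, the bound is trivial for $C$ large. Otherwise use Lemma 5. The total mass is at most $Qp\le1/2$, and $0<f\le2mp\le64$ on the cells of $\mathcal C$.

The first inequality of (9) holds because $t$ is constant on cells. The second is Lemma 5(b). The third follows from $\|t\|^2\le hQ\|t\|_\infty^2\le hQK\|t\|_f^2$. Lemma 5(c) gives (8).

**Proof of (ii).** Let $\alpha\in(0,1/10)$, to be chosen in terms of $\delta$. Set

$$J=\lfloor\alpha^2d/3\rfloor,\qquad a=\alpha/\sqrt J,\qquad p=(1+3\alpha)^2/K.$$

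We use cells numbered $0,\dots,J$. On cell 0, choose step functions $\xi_1,\dots,\xi_J$ which are independent Bernoulli$(1-\alpha)$ variables under the uniform law. For $\mathbf v\in\mathbb R^J$, let $t$ equal $v_k$ on cell $k\ge1$ and $a\sum_kv_k\xi_k$ on cell 0. These functions form $V$.

For $1\le j\le J$, the density $f_j$ gives mass 0 to cell $j$ and mass $p$ to each of the other $J$ cells. Their total mass is $Jp\le1/2$. Let $b_j$ correspond to $v_j=1/a$, with all other coordinates zero. Then $b_j=\xi_j$ on cell 0, and $\|b_j\|_{f_j}^2=p(1-\alpha)$.

• *Verification of (9).* We have $\|t\|_\infty^2\le|\mathbf v|^2\le\|t\|^2/h$. Suppose that $\|t\|_{f_j}^2=p$. Then $\sum_{k\ne j}v_k^2\le1$, so $|a\sum_{k\ne j}v_k\xi_k|\le\alpha$. The triangle inequality on cell 0 gives

$$a|v_j|\le\frac{1+\alpha}{\sqrt{1-\alpha}}\le1+2\alpha.$$

Therefore $t^2\le(1+3\alpha)^2=Kp$ wherever $f_j>0$. Finally,

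$$\|t\|^2\le h(1+\alpha^2)|\mathbf v|^2\le3hJ/\alpha^2\le h\kappa\le h\kappa Kp.$$

• *The Bayes risk.* Draw $j$ uniformly. Let the sample size $N$ be Poisson with mean $n'=(1+\alpha)(1-\delta)K\log d$, and put $\tau=n'p$. Call $k$ *compatible* if cell $k$ is not visited and $\xi_k(X_i)=Y_i$ for all observations in cell 0. The posterior law of $j$ is uniform on the compatible indices.

Condition on $j$ and on the responses in cell 0, of which $N_1$ equal one and $N_0$ equal zero. The other $J-1$ indices are then compatible independently, each with probability $e^{-\tau-Z}$, where

$$Z=-N_1\log(1-\alpha)-N_0\log\alpha.$$

We have $\mathbb EZ=\tau\mathcal H(\alpha)$, with $\mathcal H(\alpha)=-(1-\alpha)\log(1-\alpha)-\alpha\log\alpha$. So $Z\le2\tau\mathcal H(\alpha)$ with probability at least $1/2$.

Choose $\alpha$ so small that $\tau(1+2\mathcal H(\alpha))\le(1-\delta/2)\log d$. Since $(J-1)d^{-1+\delta/2}\to\infty$, for large $d$ there are at least two compatible indices with probability at least $1/3$.

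With $\ell$ compatible indices, the posterior variance of $b_j$, integrated over cell 0, is $p\alpha(1-\alpha)(1-1/\ell)$. The relative Bayes risk is thus at least $\alpha/6$.

Extend an estimator based on $n\le(1-\delta)K\log d$ observations by zero on $\{N<n\}$. This shows that its relative risk is at least $\alpha/6-\mathbb P(N<n)$. By Chebyshev's inequality, this exceeds $\alpha/7$ for large $d$. □

### 6.7 Proof of Corollary 1

The upper bounds follow from Theorem 1 and Remark 1. Since $(1-1/K)^n\ge e^{-2n/K}$, a risk at most $\epsilon$ requires $n/K\ge\frac12\log(1/\epsilon)\ge\frac12\log2$. For $\mathcal R_n$ and $\mathcal R_n^+$, (8) also requires $n/K\ge(\log d)/384-C$. Together these give $n/K\ge c\log(d/\epsilon)$. □

### 6.8 Proof of the upper bound in Theorem 3

We prove the following claim. There is $C_s\ge1$ such that, if $m=2^J$ and $n\ge C_sN_m$, some estimator satisfies

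$$\sup_{f\in\mathcal F}\ \sup_{b\in W_f^s(R)}\mathbb E\|T-b\|_f^2\le C_s\Big(Rm^{-s}+\sigma^2\frac mn\Big). \tag{10}$$

As $N_m/m$ is nondecreasing, the condition on $n$ holds for $m\le M_n/C_s$. The theorem then follows by taking the largest power of two below $(M_n/C_s)\wedge n^{1/(s+1)}$. For known $f$, apply the Gram–Schmidt procedure and Remark 1, with $\kappa_m=1$.

If $\kappa_m\ge m$, (10) follows from Theorem 1, since $\rho\le m^{-s}$ for $C_s\ge2s+1$. Assume now that $\kappa:=\kappa_m<m$. We fit residuals on spaces of doubling dimension, following the multilevel idea of Krieg (2019).

• *The estimator.* For $0\le j\le J$, set

$$n_j=2^j\Big\lfloor\frac n{2m}\Big\rfloor,\qquad k_j=\frac{2^jK_m}m,\qquad\nu_j=\min_{j\le i\le J}\frac{\kappa k_i}{L(2^i)},\qquad\lambda_j=\frac{\epsilon k_j}{\nu_j},$$

where $\epsilon=2^{-s-4}$. The ratio $u=n_j/k_j\ge n/(4K_m)$ does not depend on $j$. For $C_s$ large, we have $2\kappa e^{-u/2}\le\epsilon^2$.

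The norm $\|\Psi_\ell^{-1}\|_{\rm op}$ is nondecreasing in $\ell$ by (4). Hence **(A)** gives

$$K_f(2^j)\le k_j,\qquad\|\Psi_{2^j}^{-1}\|_{\rm op}\le\nu_j,\qquad L(2^j)\nu_j\le\kappa k_j.$$

The numbers $\mu_j=\lambda_j/n_j=\epsilon/(u\nu_j)$ are nonincreasing, and $\mu_j\nu_j\le1$.

Take disjoint subsamples of sizes $n_0,\dots,n_J$, and put $g_{-1}=T_{-1}=0$. On subsample $j$, compute the ridge estimator in $S_{2^j}$ with parameter $\lambda_j$ from the residuals $Y_i-g_{j-1}(X_i)$. Add it to $g_{j-1}$ to obtain $g_j$. With $G_j$ and $q_j$ as in Section 2.2, let

$$T_j=g_j\mathbf 1_{q_j\le2}+T_{j-1}\mathbf 1_{q_j>2},\qquad T=T_J.$$

• *One step.* Apply Lemma 2 on subsample $j$ with $M=\Psi_{2^j}^{-1}+(\nu_j/\kappa)\mathrm{Id}$ and $B=2k_j$. We have $(\nu_j/\kappa)\mathrm{Id}\preceq M\preceq2\nu_j\mathrm{Id}$. By (6), for fixed $\mathbf v$ and $f$-almost all $x$,

$$\mathbb E|\lambda_jG_j^{-1}\mathbf v|^2\le\lambda_j\mathbb E(\mathbf v'G_j^{-1}\mathbf v)\le(\epsilon+2\kappa e^{-u/2})|\mathbf v|^2\le2\epsilon|\mathbf v|^2, \tag{11}$$

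$$\mathbb P(q_j(x)>2)\le\frac{\kappa}{\nu_j\lambda_j}\,2k_je^{-u/2}\le\epsilon. \tag{12}$$

• *The coefficients.* Identify elements of $S_{2^j}$ with their coefficient vectors. Write $\beta_j=b_{2^j}^f$ and

$$e_j=R2^{-js}+\sigma^2/n_0,\qquad\Delta_j=\mu_j\mathbb E|g_{j-1}-\beta_j|^2.$$

Let $\Phi_j$ be the design matrix of subsample $j$, and $\mathbf y_j$ the vector with entries $Y_i-\beta_j(X_i)$. Then

$$g_j-\beta_j=\lambda_jG_j^{-1}(g_{j-1}-\beta_j)+G_j^{-1}\Phi_j'\mathbf y_j.$$

The matrix $G_j^{-1}\Phi_j'$ has rank at most $2^j$ and squared norm at most $1/(4\lambda_j)$. So the last term has mean squared norm at most $n_je_j/(4\lambda_j)$. Since $g_{j-1}$ is independent of subsample $j$, (11) gives

$$\mu_j\mathbb E|g_j-\beta_j|^2\le4\epsilon\Delta_j+e_j.$$

Moreover, $\mu_{j+1}|\beta_{j+1}-\beta_j|^2\le\|\beta_{j+1}-\beta_j\|_f^2\le e_j$. It follows that $\Delta_{j+1}\le8\epsilon\Delta_j+4e_j$. We have $\Delta_0\le R$ and $e_j\le2^se_{j+1}$, so by induction $\Delta_j\le2^{s+3}e_j$.

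• *The risk.* Conditionally on the earlier subsamples, apply Lemma 1 to $b-g_{j-1}$ with $\mathbf a=\beta_j-g_{j-1}$. Together with (12), this gives

$$\mathbb E\|T_j-b\|_f^2\le9(e_j+\Delta_j)+\epsilon\,\mathbb E\|T_{j-1}-b\|_f^2.$$

Starting from $\|b\|_f^2\le R$, a second induction yields $\mathbb E\|T_j-b\|_f^2\le18(1+2^{s+3})e_j$. Since $n_0\ge n/(4m)$, (10) follows. □

### 6.9 Proof of the lower bound in Theorem 3

• *The blocks.* For $j\ge j_0$, set

$$m_j=2^j,\qquad Q_j=\lfloor\sqrt{m_j}\wedge\kappa_{m_j}\rfloor,\qquad p_j=128/K_{m_j}.$$

Let $Q_*\ge40$ be a large numerical constant. If $Q_j\ge Q_*$, block $j$ is the construction of Lemma 5 with parameters $Q_j,p_j$. Otherwise it is a single point of mass $p_j$, at which $b$ has a uniform sign. Call its space $V_j$. In both cases,

$$\|t\|_\infty^2\le\tfrac12K_{m_j}\|t\|_\pi^2\qquad(t\in V_j). \tag{13}$$

We have $m_j\wedge\kappa_{m_j}\le4Q_j^2$. So $n\le c_0N_{m_j}$ implies $np_j\le128c_0\log(4eQ_j^2)$. For $Q_*$ large and a small numerical $c_0\le1$, the relative Bayes risk of block $j$ is then at least $1/2$. This follows from Lemma 5(c) in the first case, and from $(1-p_j)^n\ge1-np_j$ in the second.

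• *The system.* Represent the points of block $j$ by cells of length $1/m_j$. The block has length at most $m_j^{-1/2}$ and mass at most $64m_j^{-1/2}$. Choose $j_0$ so that the total length and the total mass of all blocks are at most $1/2$, and place the blocks consecutively from the left end of $[0,1]$.

An interval $I$ remains, of length $\ell_0\ge1/2$. Spread the remaining mass $\pi_0\ge1/2$ uniformly on it. Every density obtained in this way satisfies $0<f\le64$.

Put an $\mathbb L^2(dx)$-orthonormal basis of $V_j$ at the indices $m_j,\dots,m_j+\dim V_j-1$, so that $V_j\subset S_{2m_j}$. Fill all other indices with Walsh functions rescaled to $I$, which have modulus $\ell_0^{-1/2}$.

Only blocks with $m_j<m$ contribute to $S_m$. By (13) and the disjointness of the supports,

$$L(m)\le\frac m{\ell_0},\qquad K_f(m)\le\frac m{\pi_0}\vee\frac{K_m}2,\qquad\|\Psi_m^{-1}\|_{\rm op}\le\frac{\ell_0}{\pi_0}\vee\max_{m_j<m}\frac{Q_jK_{m_j}}{2m_j}.$$

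With **(A)**, this gives $K_f(m)\le K_m$ and $\Lambda_f(m)\le\kappa_mK_m$. So all these densities belong to $\mathcal F$.

• *The term $M_n^{-s}$.* Let $j\ge j_0$ be the least index with $m_j\ge(M_n+1)/c_0$. Then $m_j\le CM_n$, and $c_0N_{m_j}\ge N_{M_n+1}>n$.

Fix the weights in all other blocks, and use the prior of block $j$, rescaled so that $\|b\|_f^2=R(2m_j)^{-s}$. Since $b\in S_{2m_j}$, it belongs to $W_f^s(R)$. The Bayes risk is at least $R(2m_j)^{-s}/2\ge cM_n^{-s}$. Adding independent noise cannot reduce it.

• *The classical term.* Fix one of the densities and let $m=\lceil n^{1/(s+1)}\rceil$. Let $(\theta_k)$ be an orthonormal basis of $S_m$ for $\|\cdot\|_f$. For $c_1$ small, all the functions $c_1n^{-1/2}\sum_k\pm\theta_k$ lie in $W_f^s(R)$.

Under Gaussian noise, changing one sign gives a Kullback divergence $2c_1^2/\sigma^2$ between the laws of the sample. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives a risk at least $cm/n\ge cn^{-s/(s+1)}$. □

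## References

Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics* **13**, 819–834.

Comte, F. and Genon-Catalot, V. (2020). Regression function estimation as a partly inverse problem. *Annals of the Institute of Statistical Mathematics* **72**, 1023–1054.

Darnstädt, M., Simon, H. U. and Szörényi, B. (2013). Unlabeled data does provably help. *Proceedings of the 30th Symposium on Theoretical Aspects of Computer Science*.

Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences* **64**, 76–102.

Golovnev, A., Pál, D. and Szörényi, B. (2019). The information-theoretic value of unlabeled data in semi-supervised learning. *Proceedings of the 36th International Conference on Machine Learning*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

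Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric goodness-of-fit testing under Gaussian models.* Springer, New York.

Jain, P., Kakade, S. M., Kidambi, R., Netrapalli, P. and Sidford, A. (2018). Accelerating stochastic gradient descent for least squares regression. *Proceedings of the 31st Conference on Learning Theory*.

Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation* **49**, 385–403.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics* **50**, 2157–2178.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique* **360**, 1055–1063.

Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. *Mathematical Statistics and Learning* **4**, 253–292.

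Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications* **15**, 262–278.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation.* Springer, New York.

Weinberger, T. (2026). Subspace uncertainty and sharp sampling thresholds on the Boolean cube. Preprint arXiv:2610.12358.
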